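\documentclass[12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Wl}{\underline{W}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\iid}{\stackrel{\mathrm{iid}}{\sim}}

\title[Overestimation in mixtures of finite mixtures]{When does a mixture of finite mixtures overestimate the number of components?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A mixture of finite mixtures (MFM) is often preferred to a Dirichlet process mixture because it avoids small extra clusters and is consistent for the number of components $K$. We ask whether its lower bounds on $K$ can therefore be trusted: does the posterior probability of $K>k$ tend to zero uniformly over all true mixtures with at most $k$ components? We study one-parameter families such as the normal location and Poisson families. With a constant Dirichlet parameter $\gamma$, the answer is yes for $k\leq 3/(2\gamma)$ and no once $k$ exceeds this bound by a lower-order term. For the default $\gamma=1$ and every $k\geq4$, there are sequences of $k$-component mixtures along which the posterior probability of $K>k$ tends to one, although the model is correctly specified. With Dirichlet parameter $\alpha/K$, the answer is yes for every $k$ if and only if $\alpha\leq 3/2$. The results hold for any prior on $K$ with full support. The proofs represent the prior as a distribution on Jacobi matrices.
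\end{abstract}

\maketitle

\section{Introduction}
\label{section:intro}

When a mixture model is used to look for subpopulations, the conclusion of interest is often a lower bound: there are more groups than was previously thought. This is also the only kind of conclusion about the number of components that can be uniformly valid, since a component of very small weight can never be ruled out \citep{Donoho_1988}.

The standard Bayesian tool for the problem is a finite mixture with a prior on the number of components $K$ \citep{Nobile_1994,Richardson_1997}, called a mixture of finite mixtures (MFM) by \citet{Miller_2018}. Those authors contrast it with the Dirichlet process mixture (DPM) in two ways. The MFM prior favors clusters of comparable sizes, so its posterior samples lack the tiny extra clusters seen with DPMs. Also, the MFM is consistent for the number of components, whereas the number of clusters in a DPM typically is not \citep{Miller_2014}.

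Consistency, however, concerns one true mixture at a time. This applies to the almost-everywhere results of \citet{Nobile_1994} and \citet{Miller_2023}, the everywhere result of \citet{Guha_2021}, and the error bounds of \citet{Chambaz_2008}. Pointwise and uniform behavior can be quite different in mixtures \citep{Heinrich_2018}. The closest uniform result that we know of is Theorem 2.1 of \citet{Ohn_2023}. It excludes overestimation by letting the prior change with the sample size $n$, so that each additional component is penalized by a large power of $n$. It does not cover the fixed priors that are used in practice.

This paper determines when a fixed MFM prior gives uniformly valid lower bounds on $K$. It turns out that the usual model, with a constant Dirichlet parameter $\gamma$, never does so at all orders. Its aversion to small components is itself the cause, because it can prefer splitting several large components to admitting a smaller number of small ones. The failure begins at about $3/(2\gamma)$ components, and the constant $3/2$ is sharp. If the Dirichlet parameter is instead $\alpha/K$, then the lower bounds are uniformly valid at all orders exactly when $\alpha\leq 3/2$. In that case no sample-size-dependent penalty is needed.

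The rest of this section describes the mechanism informally. Section \ref{section:model} defines the model and Section \ref{section:results} states the main results. Section \ref{section:jacobi} gives the Jacobi matrix representation and the inequality from which the constant $3/2$ arises. Section \ref{section:discussion} discusses consequences and limitations.

\subsection{Background: Small components versus split components}
\label{section:background}

The calculations here are heuristic and are not used in the proofs.

\subsubsection*{Two ways to hide a component}
With $n$ observations, the low-order moments of the mixing distribution are known to within about $\epsilon=n^{-1/2}$. A component is barely visible if its weight is of order $\epsilon$, which has prior probability of order $\epsilon^\gamma$. It is also barely visible if it lies within $\epsilon^{1/2}$ of a large component, which has prior probability of order $\epsilon^{1/2}$. This is the dichotomy between emptying and merging found by \citet{Rousseau_2011}. For a fixed true mixture, an extra component pays one of these two prices, and consistency follows.

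\subsubsection*{Trading one for the other}
Now suppose that the truth has five equally spaced components, with weights that are large, small, large, small, large. Delete the two small components and split each large one in two. This can be done without changing the first nine moments. If the small components are just visible, the true configuration pays $\epsilon^{2\gamma}$ and the six-component configuration pays $\epsilon^{3/2}$. When $\gamma=1$, the wrong one is much more probable.

\subsubsection*{Why a small $\gamma$ does not suffice}
A group of $q$ nearby components can be replaced by $q+1$ without visible effect if its width is $\epsilon^{1/(2q)}$, and the price is only of that order. For large $q$, this is cheaper than a small component. Consequently, the Dirichlet parameter has to decrease with the number of components.

\section{Model}
\label{section:model}

Given positive numbers $\gamma_1,\gamma_2,\dotsc$, the model is
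\begin{align}
& K\sim p_K\notag\\
& (\pi_1,\dotsc,\pi_k)\sim\mathrm{Dirichlet}_k(\gamma_k,\dotsc,\gamma_k)
\mbox{ and }\theta_1,\dotsc,\theta_k\iid H\mbox{ independently, given $K=k$}\label{equation:model}\\
& X_1,\dotsc,X_n\iid f_G=\textstyle\int f_\theta\,G(d\theta),\mbox{ given } G=\sum_{i=1}^K\pi_i\delta_{\theta_i}.\notag
\end{align}
Following \citet{Fruhwirth_2021}, we call the model \emph{static} if $\gamma_k=\gamma$, as in \citet{Miller_2018}, and \emph{dynamic} if $\gamma_k=\alpha/k$, as in \citet{McCullagh_2008}. We assume the following throughout.
\begin{enumerate}
\item[(A1)] $p_K(k)>0$ for all $k\geq1$. The parameter space $\Theta$ is a compact interval, and $H$ has a density $H'$ on $\Theta$ that is bounded away from $0$ and $\infty$.
\item[(A2)] The densities $f_\theta(x)$ are positive and infinitely differentiable in $\theta$. For all $r,p\geq1$, the function $F_r(x)=\max_{0\leq s\leq r}\sup_{\theta,\theta'}|\partial_\theta^sf_\theta(x)|/f_{\theta'}(x)$ satisfies $\sup_\theta\E_\theta F_r^p<\infty$.
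\item[(A3)] For each $r\geq1$ there is a statistic $U_r(x)$ with $\E_\theta U_r=\theta^r$ and $\sup_\theta\E_\theta U_r^4<\infty$.
\end{enumerate}
Conditions (A2) and (A3) hold for normal components with known variance, where $U_r$ is a Hermite polynomial. They also hold for Poisson components with means in $\Theta\subset(0,\infty)$, where $U_r$ is a falling factorial. Note that there is no condition on the tail of $p_K$.

Fix a closed interval $\Theta_0$ of positive length in the interior of $\Theta$. Let $\G_k$ be the set of probability measures on $\Theta_0$ with at most $k$ support points. We say that the model is \emph{honest at level $k$} if
$$\sup_{G_0\in\G_k}\E_{G_0}\,p(K>k\mid X_{1:n})\longrightarrow0,$$
where $\E_{G_0}$ refers to $X_1,\dotsc,X_n\iid f_{G_0}$. We say that it \emph{overshoots at level $k$} if this supremum tends to $1$. In the first case, the probability that a $95\%$ lower credible bound for $K$ exceeds $k$ tends to zero uniformly over $\G_k$. In the second, the coverage of that bound tends to zero along some sequence in $\G_k$.

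\section{Overestimation of the number of components}
\label{section:results}

Our main result is the following. Proofs are given in Appendix \ref{section:proofs}.

\begin{theorem}
\label{theorem:main}
\leavevmode
\begin{enumerate}
\item[(a)] The dynamic MFM is honest at every level if $\alpha\leq3/2$. If $\alpha>3/2$, it overshoots at all sufficiently large levels.
\item[(b)] The static MFM is honest at every level $k\leq3/(2\gamma)$, and it overshoots at every level
$$k\geq\frac{3}{2\gamma}+4\sqrt{\frac{3}{2\gamma}}+3.$$
When $\gamma=1$, it overshoots at every level $k\geq4$.
\end{enumerate}
\end{theorem}

This follows from two results about general sequences $(\gamma_k)$.

\subsection{A condition for honesty}

\begin{theorem}
\label{theorem:honest}
Suppose $k\gamma_k\leq3/2$, and $j\gamma_j\geq k\gamma_k$ for all $j>k$. Then there is $c>0$ such that $p(K>k\mid X_{1:n})\leq n^{-c}$ with probability tending to $1$, uniformly over $G_0\in\G_k$.
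\end{theorem}

The true weights may be arbitrarily small, and the true components arbitrarily close.

\subsection{Conditions for overshoot}

\begin{theorem}
\label{theorem:overshoot}
Let $m\geq2$, and let $q_1,\dotsc,q_m$ be positive integers with $\sum_i(q_i+1)=k+1$. Suppose that
$$\mbox{\textup{(i)}}\quad(m-1)\gamma_k>\sum_{i=1}^m\frac{1}{2q_i}
\qquad\mbox{or}\qquad
\mbox{\textup{(ii)}}\quad(m-1)\gamma_k>\frac{3}{2\min_iq_i}.$$
Then there are $c>0$ and measures $G_{0,n}\in\G_k$, each with exactly $k$ atoms, such that $p(K\leq k\mid X_{1:n})\leq n^{-c}$ with probability tending to $1$ under $G_{0,n}$. If \textup{(i)} holds with $q_1=\cdots=q_m=1$, the atoms can be taken to be equally spaced and independent of $n$.
\end{theorem}

In these examples there are $m$ groups of large components, with one small component between each two consecutive groups. Taking $m=3$ and $q_i=1$ confirms the five-component example of Section \ref{section:background} for every $\gamma>3/4$. Taking $m$ large shows that, for every $\gamma>1/2$, the static MFM can be made to overshoot by varying the weights alone. Table \ref{table:thresholds} lists some other cases.

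The data in these examples contain no real evidence of an extra component. The proof shows that the Bayesian information criterion (BIC) selects exactly $k$ components with probability tending to $1$.

\begin{table}[!ht]
\centering
\caption{Values of $k\gamma_k$ above which Theorem \ref{theorem:overshoot} gives overshoot at level $k$. Static and dynamic MFMs are honest at level $k$ when $k\gamma_k\leq1.5$.}
\label{table:thresholds}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$k$ & 3 & 4 & 5 & 9 & 99 & 9999\\
\hline
$k\gamma_k$ & 3 & 3 & 2.5 & 2.25 & 1.84 & 1.54\\
\hline
\end{tabular}
\end{table}

\subsection{The number of clusters}

Let $T\leq K$ be the number of components to which at least one observation is allocated. One might hope that the surplus components are empty, so that reporting $T$ would remove the problem. This is not so.

\begin{proposition}
\label{proposition:clusters}
For the static MFM, in the setting of Theorem \ref{theorem:overshoot}, we also have $p(T\leq k\mid X_{1:n})\to0$ in probability under $G_{0,n}$.
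\end{proposition}

\section{Jacobi matrix representation}
\label{section:jacobi}

From here on we rescale the parameter so that $\Theta=[-1,1]$. Let $\M_k$ be the set of probability measures on $[-1,1]$ with exactly $k$ support points.

\subsection{The prior in Jacobi coordinates}

A probability measure $G=\sum_{i=1}^k\pi_i\delta_{\theta_i}$ with $k$ distinct atoms in $\R$ has monic orthogonal polynomials $P_0=1,P_1,\dotsc,P_k$, which satisfy
$$P_i(x)=(x-a_i)P_{i-1}(x)-\beta_{i-1}P_{i-2}(x),\qquad P_{-1}=0,\qquad P_k(x)=\prod_{i=1}^k(x-\theta_i).$$
We call $(a_1,\beta_1,a_2,\dotsc,\beta_{k-1},a_k)$ the \emph{Jacobi coordinates} of $G$. Every choice of $a_i\in\R$ and $\beta_i>0$ corresponds to exactly one such $G$. It is the spectral measure, at the first basis vector, of the symmetric tridiagonal matrix $J$ with diagonal entries $a_i$ and off-diagonal entries $\sqrt{\beta_i}$. When convenient, we pad the list of coordinates with zeros. Write
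$$m_r(G)=\int\theta^r\,dG,\quad h_i(G)=\beta_1\cdots\beta_i,\quad
W(G)=\prod_i\pi_i,\quad\Delta(G)=\prod_{i<l}(\theta_i-\theta_l)^2,$$
with $h_0=1$. Let $\lambda_k$ be the restriction to $\M_k$ of the measure $\prod_{i\leq k}da_i\prod_{i<k}d\beta_i/\beta_i$.

\begin{proposition}
\label{proposition:prior}
On $\M_k$ we have $dm_1\cdots dm_{2k-1}=(h_1\cdots h_{k-1})^2\,d\lambda_k$. The prior distribution of $G$ given $K=k$ is
$$\Pi_k(dG)=k!\,\frac{\Gamma(k\gamma_k)}{\Gamma(\gamma_k)^k}\,\Big(\prod_{i=1}^kH'(\theta_i)\Big)\,W(G)^{\gamma_k}\,\lambda_k(dG).$$
\end{proposition}

This is the change of variables that \citet{Dumitriu_2002} used to construct tridiagonal random matrix models. It is useful here because the likelihood is governed by the moments \citep{Lindsay_1989,Wu_2020}, and the first $r$ moments depend only on the first $r$ coordinates. Deleting the last two coordinates removes one atom, replacing $G$ by its Gauss quadrature.

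\subsection{Removing one component}

For $G\in\M_j$ and real $s$, let $G_s$ be obtained by adding $s$ to the last coordinate $a_j$. For $0<\sigma\leq h_{j-1}(G)$, define
$$\Wl(G,\sigma)=\min\big\{W(G_s):|s|\leq\sigma/h_{j-1}(G)\big\}.$$
This is at most $W(G)$, and it is nonincreasing in $\sigma$. For $G'\in\M_j$ with last coordinate $a_j'$, and for $0<b\leq1$, let $\Rc(G',b)$ be the set of $G\in\M_{j+1}$ that have the same first $2j-2$ coordinates as $G'$ and satisfy
$$|a_j-a_j'|\leq b/4,\qquad b/2<\beta_j\leq b.$$

\begin{theorem}
\label{theorem:step}
Let $j\geq1$ and $0<\alpha\leq3/2$. There are $c,C>0$, depending only on $j$ and $\alpha$, such that for all $G'\in\M_j$ and $0<b\leq1$,
$$\frac1b\int_{\Rc(G',b)}W(G)^{\alpha/(j+1)}\,da_j\,\frac{d\beta_j}{\beta_j}\,da_{j+1}
\leq C\sigma^c\,\Wl(G',\sigma)^{\alpha/j},$$
where $\sigma=b\,h_{j-1}(G')$.
\end{theorem}

The moments of any $G\in\Rc(G',b)$ differ from those of $G'$ by $O(\sigma)$. Thus, under the dynamic prior with $\alpha\leq3/2$, a component that is visible only at resolution $\sigma$ always costs a power of $\sigma$, however the other components are arranged.

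The proof studies the complex critical points of $P_{j+1}/P_j$. The integrand is large when many critical values are small. The three variables of integration move any three critical values with a Vandermonde Jacobian, and this makes the relevant singularity integrable for $2\alpha\leq3$.

\section{Discussion}
\label{section:discussion}

\citet{Miller_2018} take the Dirichlet parameter to be constant in order to obtain a partition distribution of product form, and they point out that this restricts the model. Theorem \ref{theorem:main} identifies a statistical cost of the restriction, and it suggests two remedies. If claims of the form $K>k$ are of interest only for $k\leq k_{\max}$, one can keep the static model and its samplers, with $\gamma\leq3/(2k_{\max})$. Otherwise, one can use the dynamic model with $\alpha\leq3/2$, for which \citet{Fruhwirth_2021} provide a sampler. The common choice $\alpha=1$ lies in this range.

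Some cautions are in order. The results are asymptotic for each fixed $k$. The exponents can be small, and we make no claim about the size of the effect at a particular $n$. The threshold for $k\gamma_k$ is sharp as $k\to\infty$, but we have not found it for each $k$. For instance, levels $2$ and $3$ remain open when $\gamma=1$. We have treated only one-dimensional parameters, so location-scale and multivariate normal mixtures are not covered. Finally, honesty in our sense presupposes that the component family is correct, and it gives no protection against misspecification.

\appendix

\section{Formulas for orthogonal polynomials}
\label{section:formulas}

We use the following classical facts \citep{Szego_1975,Gautschi_2004}. Let $G=\sum_{i=1}^j\pi_i\delta_{\theta_i}$ have $j$ atoms. Heine's formula states that, for $r\leq j$,
\begin{align}\label{equation:Heine}
h_0\cdots h_{r-1}=\sum_{|A|=r}\ \prod_{i\in A}\pi_i\prod_{i<l\in A}(\theta_i-\theta_l)^2,
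\qquad\mbox{so}\qquad h_1\cdots h_{j-1}=W(G)\Delta(G).
\end{align}
The polynomials $P_j$ and $P_{j-1}$ have real, simple, strictly interlacing zeros, and
\begin{align}\label{equation:weights}
\pi_i=\frac{h_{j-1}}{P_{j-1}(\theta_i)P_j'(\theta_i)},\qquad
\frac{P_{j-1}(x)}{P_j(x)}=\sum_{i=1}^j\frac{\nu_i}{x-\theta_i}
\quad\mbox{with }\nu_i>0,\ \sum_i\nu_i=1.
\end{align}
The Christoffel--Darboux identity gives
\begin{align}\label{equation:CD}
P_j'P_{j-1}-P_jP_{j-1}'=h_{j-1}\sum_{i=0}^{j-1}P_i^2/h_i>0\quad\mbox{on }\R.
\end{align}
The atoms of $G_s$ are the zeros of $P_j-sP_{j-1}$.

Define $d_r(G,G')=\max_{i\leq r}|m_i(G)-m_i(G')|$. If $G$ is supported in $[-1,1]$, then $\beta_i\leq1$, so $h_i$ is nonincreasing in $i$. Also, $h_i(G)$ is the minimum of $\int Q^2dG$ over monic $Q$ of degree $i$ with zeros in $[-1,1]$. Hence, for two such measures,
\begin{align}\label{equation:h-Lipschitz}
|h_i(G)-h_i(G')|\leq4^i\,d_{2i}(G,G').
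\end{align}

\section{Proofs}
\label{section:proofs}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model and on the numbers of atoms and moments under consideration, but not on $n$ or on the measures themselves. We write $A\asymp B$ if $cB\leq A\leq CB$. For a monic polynomial $Q$, we write $\Delta(Q)$ for its discriminant.

\subsection{Moments and discriminants}

\begin{lemma}
\label{lemma:box}
Let $G,G'$ be finitely supported in $[-3,3]$, with padded Jacobi coordinates $v_1,v_2,\dotsc$ and $v_1',v_2',\dotsc$. Then for every $r$,
$$d_r(G,G')\asymp\max_{i\leq r}\,h_{\lceil i/2\rceil-1}(G)\,|v_i-v_i'|.$$
\end{lemma}

\begin{proof}
Expand $m_r=(J^r)_{11}$ as a sum over closed walks of length $r$ starting at $1$. Each walk contributes a monomial in the coordinates. A walk that involves $a_i$ or $\beta_i$ must reach $i$, so its monomial is divisible by $h_{i-1}$. No walk involves a coordinate after $v_r$. Exactly one involves $v_r$, and it contributes $h_{\lceil r/2\rceil-1}v_r$. Changing the coordinates from $v$ to $v'$ one at a time, last to first, we obtain
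$$m_r(G')-m_r(G)=h_{\lceil r/2\rceil-1}(G)(v_r'-v_r)+O\Big(\max_{i<r}h_{\lceil i/2\rceil-1}(G)|v_i'-v_i|\Big).$$
Both inequalities follow by induction on $r$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:prior}]
By the same expansion, the Jacobian matrix of $(m_1,\dotsc,m_{2k-1})$ with respect to the Jacobi coordinates is triangular, with diagonal entries $h_{\lceil r/2\rceil-1}$. This gives the first formula. The Jacobian with respect to $(\pi_1,\dotsc,\pi_{k-1},\theta_1,\dotsc,\theta_k)$ is a confluent Vandermonde determinant, of modulus $W\Delta^2$. By Equation \ref{equation:Heine}, it follows that $d\pi\,d\theta=W\,d\lambda_k$. Multiply by the prior density and by the number $k!$ of labelings.
\end{proof}

For $G=\sum_{i=1}^j\pi_i\delta_{y_i}$ with $j\geq2$ atoms, put $P(x)=\prod_i(x-y_i)$, $g_i=\min_{l\neq i}|y_i-y_l|$, and
$$\sep(G)=\min_i\,\pi_iP'(y_i)^2g_i.$$

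\begin{lemma}
\label{lemma:discriminant}
Let $G$ have $j\geq2$ atoms in $[-3,3]$. Let $Q$ be monic of degree $j$ with zeros in $[-3,3]$, let $G'$ be a probability measure carried by these zeros, and put $d=d_{2j-1}(G,G')$.
\begin{enumerate}
\item[(a)] We have $\Delta(Q)\leq C(1+d/\sep(G))^C\Delta(G)$. If $d\leq c\sep(G)$, then $\Delta(Q)\asymp\Delta(G)$.
\item[(b)] If $G\in\M_j$ and $0<\sigma\leq h_{j-1}(G)$, then
$$\Delta(Q)\leq C(1+d/\sigma)^C\max\big\{\Delta(G_s):|s|\leq\sigma/h_{j-1}(G)\big\}.$$
\end{enumerate}
Part \textup{(b)} also holds, trivially, for $j=1$.
\end{lemma}

\begin{proof}
(a) By Lagrange interpolation, $Q(x)=P(x)\big(1+\sum_ie_i/(x-y_i)\big)$, where $e_i=Q(y_i)/P'(y_i)$. Since
$$\pi_iQ(y_i)P'(y_i)=\int Q(x)\frac{P(x)}{x-y_i}\,d(G-G')=O(d),$$
we have $|e_i|/g_i\leq Cd/\sep(G)$. Now regard the $e_i$ as free complex variables. If $|e_i|/g_i\leq1/(8j)$ for all $i$, then $\sum_l|e_l|/|x-y_l|\leq1/2$ on each circle $|x-y_i|=g_i/4$. By Rouch\'e's theorem, each circle encloses exactly one zero of $Q$, so $|\Delta(Q)|\asymp\Delta(G)$. This proves the second claim. The first follows from Cauchy's coefficient estimates on this polydisc, since $\Delta(Q)$ is a polynomial of bounded degree in the variables $e_i/g_i$.

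(b) Let $\ell=\sigma/h_{j-1}(G)\leq1$. The polynomial $s\mapsto\Delta(P_j-sP_{j-1})$ is nonzero and has degree at most $2j-2$. Choose $s_0\in[-\ell,\ell]$ at distance at least $c\ell$ from all its complex zeros. On the disc $|s-s_0|<c\ell$, the zeros $y_i(s)$ of $P_j-sP_{j-1}$ are distinct and holomorphic. A zero $y$ determines $s=P_j(y)/P_{j-1}(y)$, so $y_i(\cdot)$ is injective and omits the values $y_l(s_0)$, $l\neq i$. By Koebe's one-quarter theorem, $c\ell|y_i'(s_0)|/4\leq g_i$, where $g_i$, $\pi_i$ and $P$ now refer to $G_{s_0}$. By implicit differentiation and Equation \ref{equation:weights},
$$y_i'(s_0)=\frac{P_{j-1}(y_i)}{P'(y_i)}=\frac{h_{j-1}}{\pi_iP'(y_i)^2}.$$
Thus $\sep(G_{s_0})\geq c\sigma$. The measure $G_{s_0}$ is supported in $[-2,2]$, and $d_{2j-1}(G_{s_0},G)\leq C\sigma$ by Lemma \ref{lemma:box}. Apply (a) to $G_{s_0}$.
\end{proof}

\subsection{The cost of one component}

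\begin{proof}[Proof of Theorem \ref{theorem:step}]
Let $G=\sum_{i=1}^{j+1}\pi_i\delta_{y_i}\in\Rc(G',b)$. Write $W=W(G)$ and $h=h_j(G)$, so that $\sigma/2<h\leq\sigma$. Consider
$$\phi(z)=\frac{P_{j+1}(z)}{P_j(z)}=z-a_{j+1}-\beta_j\frac{P_{j-1}(z)}{P_j(z)}.$$
Its critical points are the zeros of the monic polynomial $E=P_{j+1}'P_j-P_{j+1}P_j'$. By Equation \ref{equation:CD}, they consist of $j$ points $z_1,\dotsc,z_j$ in the open upper half-plane, listed with multiplicity, together with their conjugates. Differentiating the partial fraction expansion in Equation \ref{equation:weights} shows that each $z_l$ is within $\sqrt{\beta_j}$ of a zero of $P_j$, so $|z_l|\leq2$. Define
$$\xi_l=\phi(z_l),\qquad\tau_l=\min\{1,|\xi_l|\},\qquad\omega=\prod_{l=1}^j\tau_l.$$
The $\xi_l$ are nonzero, since the zeros of $\phi$ are real. Let $\chi$ be the geometric mean of the $j(j+1)$ distances $|z_l-y_i|$, and put
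$$\Phi=\chi^3/\omega^{3/j}.$$

\smallskip
\emph{Step 1: Reduction to a bound on $\Phi$.}
By Equation \ref{equation:weights},
\begin{align}\label{equation:chi}
\prod_l|z_l-y_i|^2=E(y_i)=h/\pi_i.
\end{align}
Multiplying over $i$ gives $\chi^{2j}=hW^{-1/(j+1)}$, and therefore
\begin{align}\label{equation:factor}
W^{\alpha/(j+1)}=\Phi^{2\alpha/3}\,(W\omega^2/h)^{\alpha/j}.
\end{align}
We claim that $W\omega^2/h\leq C\,\Wl(G',\sigma)$. Replacing $P_{j+1}$ by $P_{j+1}-sP_j$ changes neither $E$ nor the resultant with $P_j$. For real $s$, the product of $E$ over the atoms of $G_s$ equals $\Delta(G_s)$ times the modulus of this resultant. It also equals $\prod_l|P_j(z_l)|^2|\xi_l-s|^2$. Hence, for $|s|\leq1$,
$$\Delta(G_s)=\Delta(G)\prod_l\frac{|\xi_l-s|^2}{|\xi_l|^2}\leq\frac{4^j\Delta(G)}{\omega^2}.$$
Now let $|s|\leq b$. The measure $G_s'$ is supported in $[-2,2]$, and $d_{2j+1}(G,G_s')\leq Ch$ by Lemma \ref{lemma:box}. Let $Q$ be the monic polynomial whose zeros are $3$ and the atoms of $G_s'$. Lemma \ref{lemma:discriminant}(b), applied to $G$ at resolution $h$, gives
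$$\Delta(G_s')\leq\Delta(Q)\leq C\Delta(G)/\omega^2.$$
By Equation \ref{equation:Heine}, $W(G_s')=h_1\cdots h_{j-1}/\Delta(G_s')\geq c\,W\omega^2/h$, which proves the claim.

Let $\mu$ be Lebesgue measure on $\Rc(G',b)$ in the variables
\begin{align}\label{equation:variables}
\big(a_{j+1},\ \beta_j/b,\ (a_j-a_j')/b\big).
\end{align}
Its total mass is at most $1$, and the measure in the theorem, including the factor $1/b$, is at most $2\mu$. Since $2\alpha/3\leq1$, Equation \ref{equation:factor} and H\"older's inequality reduce the theorem to
\begin{align}\label{equation:goal}
\int\Phi\,d\mu\leq Ch^c.
\end{align}

\smallskip
\emph{Step 2: Zeros lie near critical points.}
Put $\rho_{ll'}=|z_l-z_{l'}|+\tau_l+\tau_{l'}\leq6$, and let $\rho$ be the geometric mean of all $j^2$ of these numbers. We show that
\begin{align}\label{equation:energy}
\chi\leq4j\rho.
\end{align}
Fix $r\in(0,1)$ different from every $|\xi_l|$, and let $\Omega$ be a connected component of $\{|\phi|<r\}$. Then $\phi$ maps $\Omega$ properly onto a disc, with degree $u\geq1$ equal to the number of $y_i$ in $\Omega$. The boundary of $\Omega$ has $u'\leq u$ components. By the Riemann--Hurwitz formula, $\Omega$ contains $u+u'-2\leq2u-2$ critical points. As $\Omega$ contains a real point, it is invariant under conjugation. It therefore contains at most $u-1$ of the $z_l$.

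Join two of the $2j+1$ points $y_i,z_l$ if their distance is less than $2r$, and call the connected components of this graph \emph{classes}. Each class has diameter less than $4jr$. Equation \ref{equation:weights}, applied to $1/\phi$, gives $\min_i|z-y_i|\leq|\phi(z)|$. Thus the connected set $\Omega$ is covered by the open discs of radius $r$ about the $y_i$, and all the points $y_i,z_l$ in $\Omega$ belong to one class.

For a class $A$, let $N_y(A)$ be the number of $y_i$ in $A$, and let $N_z(A)$ be the number of $l$ with $z_l\in A$ and $|\xi_l|<r$. We have shown that $N_y(A)\geq N_z(A)+1$ whenever $N_z(A)\geq1$. Since $N_z(A)\leq j$, this gives
$$\sum_A\frac{N_z(A)^2}{j^2}\leq\sum_A\frac{N_z(A)N_y(A)}{j(j+1)}.$$
The left side is at least the proportion of pairs $(l,l')$ with $\rho_{ll'}<r$. The right side is at most the proportion of pairs $(l,i)$ with $|z_l-y_i|<4jr$. Integrate against $dr/r$ over $(0,1)$, noting that $|z_l-y_i|\leq3<4j$. The result is $\log(1/\rho)\leq\log(4j/\chi)$, which is Equation \ref{equation:energy}.

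\smallskip
\emph{Step 3: Three critical points at a time.}
Put $t_l=z_l-a_{j+1}-\xi_l=\beta_jP_{j-1}(z_l)/P_j(z_l)$, and
$$\Lambda=\max_S\frac{\prod_{l<l'\in S}|t_l-t_{l'}|}{\prod_{l\in S}|\xi_l|},$$
where $S$ ranges over subsets of $\{l:|\xi_l|<1\}$ with at most three elements. The empty set and the singletons show that $\Lambda\geq1/\tau_l\geq1$ for every $l$.

Call a pair $(l,l')$ \emph{separated} if $\rho_{ll'}>10\max\{\tau_l,\tau_{l'}\}$. In that case $l\neq l'$, both $|\xi_l|$ and $|\xi_{l'}|$ are less than $1$, and $|t_l-t_{l'}|\geq\rho_{ll'}/2$. It follows that $\rho_{ll'}/(\tau_l\tau_{l'})\leq10\Lambda$ for every pair, separated or not. Moreover, for every ordered triple, with repetitions allowed,
\begin{align}\label{equation:triple}
\frac{\rho_{ll'}\,\rho_{ll''}\,\rho_{l'l''}}{\tau_l\,\tau_{l'}\,\tau_{l''}}\leq C\Lambda.
\end{align}
Indeed, if all three pairs are separated, use $S=\{l,l',l''\}$. Otherwise we may assume that $\rho_{ll'}\leq10\tau_l$, and then use $\rho_{ll''}\leq6$ and the bound for the pair $(l',l'')$.

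When $l=l'=l''$, the left side of Equation \ref{equation:triple} equals $8$, which is at most $8\Lambda\tau_l$. Take the geometric mean over all $j^3$ triples, using this better bound on the diagonal. Together with Equation \ref{equation:energy}, this yields
$$\Phi\leq C\Lambda\,\omega^{1/j^3}.$$
On the other hand, each quantity in Equation \ref{equation:chi} is at most $9^j$, and the one with the largest $\pi_i$ is at most $(j+1)h$. So $\Phi\leq Ch^c\omega^{-3}$. Take a weighted geometric mean of these two bounds, with a small weight on the second. Since $\Lambda\geq1$, we obtain
\begin{align}\label{equation:pointwise}
\Phi\leq Ch^c\,\Lambda\,\omega^\eta
\end{align}
for some $c,\eta>0$ depending only on $j$.

\smallskip
\emph{Step 4: Integration.}
It remains to show that $\int\Lambda\omega^\eta d\mu\leq C$. Order the $z_l$ lexicographically by real and imaginary parts. Then $z_l$ and $\xi_l$ are semialgebraic functions of the Jacobi coordinates, so they are smooth in the variables (\ref{equation:variables}) outside a closed $\mu$-null set. Since $\phi'(z_l)=0$, the gradient of $\xi_l$ can be computed with $z_l$ held fixed. Using $\partial P_j/\partial a_j=-P_{j-1}$, we find that it equals
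$$-\big(1,\ (b/\beta_j)\,t_l,\ (b/\beta_j)\,t_l^2\big).$$
Fix $S$ with $1\leq|S|\leq3$. As $b/\beta_j\geq1$, the product $\prod_{l<l'\in S}|t_l-t_{l'}|$ is at most the modulus of the Jacobian of $(\xi_l)_{l\in S}$ with respect to the first $|S|$ variables. By multilinearity, this is at most the sum of the moduli of the Jacobians of the $2^{|S|}$ real maps $\psi=(\psi_l)_{l\in S}$ with $\psi_l\in\{\operatorname{Re}\xi_l,\operatorname{Im}\xi_l\}$.

The fibers of a semialgebraic map have a bounded number of connected components \citep[Section 9.3]{Bochnak_1998}. Treating $b$ and all remaining coordinates as parameters, we see that each $\psi$ takes any given value at no more than $C$ points where its Jacobian is nonzero. We may assume $\eta<1$, so that $|\xi_l|^{\eta-1}\leq|\psi_l|^{\eta-1}$. The change of variables formula now gives
$$\int_{\{|\xi_l|<1,\ l\in S\}}\ \prod_{l<l'\in S}|t_l-t_{l'}|\prod_{l\in S}|\xi_l|^{\eta-1}\,d\mu
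\leq C\Big(\int_{-1}^1|x|^{\eta-1}dx\Big)^{|S|}\leq C.$$
Summing over $S$ bounds $\int\Lambda\omega^\eta d\mu$. With Equation \ref{equation:pointwise}, this proves Equation \ref{equation:goal}.
\end{proof}

\subsection{Likelihood and prior mass}

From now on, fix $k$ and $G_0\in\G_k$, and write
$$d=d_{2k},\qquad\epsilon=\frac{1}{\sqrt n\,\log n},\qquad\bar\epsilon=\frac{\log n}{\sqrt n},\qquad R_n=\log\log n.$$
Let $L(G)=\prod_{i=1}^nf_G(X_i)/f_{G_0}(X_i)$ and $Z_j=\int L\,d\Pi_j$, so that $p(K=j\mid X_{1:n})\propto p_K(j)Z_j$. All estimates hold for sufficiently large $n$ and are uniform in $G_0$, including those involving factors $n^{o(1)}$.

The next lemma uses moment comparison by Hermite interpolation, as in \citet{Wu_2020}. See also \citet{Zhang_2025} for the boundedness of the likelihood ratio at a fixed finite mixture.

\begin{lemma}
\label{lemma:likelihood}
With probability tending to $1$ uniformly in $G_0\in\G_k$, the following hold for all probability measures $G,G'$ on $\Theta$ such that $G'$ has at most $k$ support points:
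\begin{align}
\log L(G)&\leq CR_n\sqrt n\,d(G,G_0)-c\,n\,d(G,G_0)^2,\label{equation:L-upper}\\
|\log L(G)-\log L(G')|&\leq C\,d(G,G')\big(R_n\sqrt n+n\,d(G,G_0)+n\,d(G',G_0)\big).\label{equation:L-Lipschitz}
\end{align}
\end{lemma}

\begin{proof}
Let $P$ be monic of degree $k$, with zeros in $\Theta$ that include the support of $G'$. The Hermite interpolant of $g\in C^{2k}(\Theta)$ at the zeros of $P^2$ has degree less than $2k$. By Newton's formula, its coefficients are at most $C\|g\|_{C^{2k}}$, and it differs from $g$ by at most $\|g\|_{C^{2k}}P^2$. Since $\int P^2dG'=0$ and $\int P^2dG\leq4^kd(G,G')$, we get
\begin{align}\label{equation:interpolation}
\Big|\int g\,d(G-G')\Big|\leq C\|g\|_{C^{2k}}\,d(G,G').
\end{align}

Write $F=F_{2k+1}$, $f_0=f_{G_0}$ and $s_G=f_G/f_0-1$. Then $1/F\leq1+s_G\leq F$, and $|s_G-s_{G'}|\leq CF\,d(G,G')$ by Equation \ref{equation:interpolation}. Consider the two processes
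$$\sum_{i=1}^n\frac{f_\theta}{f_0}(X_i),\qquad\sum_{i=1}^n\frac{f_\theta f_{\theta'}}{f_0^2F}(X_i),$$
each centered at its expectation. By (A2), their derivatives of order at most $2k+1$ in each parameter have variance at most $Cn$. By the one-dimensional Sobolev inequality in each parameter and Markov's inequality, with probability $1-O(R_n^{-2})$ their derivatives of order at most $2k$ in each parameter are bounded by $R_n\sqrt n$. Also, $\sum_iF(X_i)^3\leq Cn$ with probability $1-O(1/n)$. On these events, Equation \ref{equation:interpolation}, applied once in each parameter, gives
\begin{align*}
\Big|\sum_i(s_G-s_{G'})(X_i)\Big|&\leq CR_n\sqrt n\,d(G,G'),\\
\sum_i(s_G^2/F)(X_i)&\geq n\,\E_{G_0}(s_G^2/F)-CR_n\sqrt n\,d(G,G_0)^2.
\end{align*}
By (A3), $m_r(G)-m_r(G_0)=\E_{G_0}(U_rs_G)$, so $\E_{G_0}(s_G^2/F)\geq c\,d(G,G_0)^2$ by the Cauchy--Schwarz inequality. Equation \ref{equation:L-upper} now follows from $\log(1+s_G)\leq s_G-s_G^2/(2F)$. Equation \ref{equation:L-Lipschitz} follows from
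$$\big|\log(1+s_G)-\log(1+s_{G'})-(s_G-s_{G'})\big|\leq F\,|s_G-s_{G'}|\,(|s_G|+|s_{G'}|).\qedhere$$
\end{proof}

We work on the event of Lemma \ref{lemma:likelihood} for the rest of the paper, and we use three consequences of it.
\begin{enumerate}
\item[(L1)] $L(G)\leq n^{o(1)}$ for all $G$.
\item[(L2)] $L(G)\leq e^{-c\log^2n}$ if $d(G,G_0)>\bar\epsilon$.
\item[(L3)] $L(G)\asymp L(G')$ if $G'$ has at most $k$ atoms, $d(G,G')\leq C\epsilon$, and $d(G,G_0)\leq C\bar\epsilon$.
\end{enumerate}
Define
$$\bar h_i=\max\{h_i(G_0),\epsilon\},\qquad V=\frac{\epsilon^{2k-1}}{(\bar h_1\cdots\bar h_{k-1})^2}\geq\epsilon^{2k-1}.$$

\begin{lemma}
\label{lemma:lower}
There is a set $\B\subset\M_k$ with $\lambda_k(\B)\asymp V$ on which $d(G,G_0)\leq C\epsilon$ and $h_i(G)\asymp\bar h_i$ for $i<k$. Consequently,
\begin{align}\label{equation:Z-lower}
Z_k\geq cV\inf_{\B}W^{\gamma_k}\geq cV\epsilon^{(k-1)\gamma_k}\geq n^{-k(1+\gamma_k)}.
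\end{align}
\end{lemma}

\begin{proof}
Start from the padded coordinates of $G_0$. Form $\B$ by increasing each $a_i$ ($i\leq k$) and each $\beta_i$ ($i<k$) by any amount between $\eta\epsilon/\bar h_{i-1}$ and $2\eta\epsilon/\bar h_{i-1}$. The matrix $J$ changes by at most $2\eta+2\sqrt{2\eta}$ in norm. Since $\Theta_0$ lies in the interior of $[-1,1]$, we have $\B\subset\M_k$ for a small fixed $\eta$. Lemma \ref{lemma:box} gives $d(G,G_0)\leq C\epsilon$. On $\B$,
$$\beta_i\asymp\beta_i(G_0)+\epsilon/\bar h_{i-1}\asymp\bar h_i/\bar h_{i-1}.$$
Hence $h_i\asymp\bar h_i$ and $\lambda_k(\B)\asymp\prod_{i\leq k}(\epsilon/\bar h_{i-1})\prod_{i<k}(\epsilon/\bar h_i)=V$. Finally, $L\asymp1$ on $\B$ by (L3), and $W\geq c\,\epsilon^{k-1}$ there by Equation \ref{equation:Heine}. Now apply Proposition \ref{proposition:prior}.
\end{proof}

The constants in Theorem \ref{theorem:step} depend on $j$, so large numbers of components need a separate argument.

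\begin{lemma}
\label{lemma:large}
Let $0<\alpha\leq3/2$. There is $j_0>k$ such that, uniformly over all $j>j_0$ with $j\gamma_j\geq\alpha$,
$$\Pi_j\big(d(G,G_0)\leq\bar\epsilon\big)\leq n^{o(1)}\,V\,\epsilon^{\alpha(1-1/(2k))}.$$
\end{lemma}

\begin{proof}
In this proof the constants do not depend on $j$. Put $p=2k+1$, $j_0=4kp$ and $\gamma=\gamma_j$. Write $\pi_i=Y_i/Y$, where $Y_1,\dotsc,Y_j\iid\mathrm{Gamma}(\gamma,1)$ and $Y=\sum_iY_i$ is independent of $G$. Let $P$ be monic of degree $k$, with zeros in $\Theta$ that include the support of $G_0$. The event in question implies $\int P^2dG\leq4^k\bar\epsilon$. By the arithmetic-geometric mean inequality, $\int|P|^{-1/(2k)}dH\leq C$. So by Jensen's inequality,
\begin{align}\label{equation:negative}
\int|P|^{-2s}dH\leq C^s\qquad\mbox{for }0\leq s\leq1/(4k).
\end{align}

\emph{Case 1: $j\gamma>p$.} Let $g$ be the geometric mean of the numbers $P(\theta_i)^2$. Then $\prod_i(1+sP(\theta_i)^2)\geq(1+sg)^j$ for $s\geq0$. Thus, given $\theta_{1:j}$, the Laplace transform of $Y\int P^2dG$ is at most that of $Yg$, and the same holds for their moments of order $-p$. Dividing by $\E Y^{-p}<\infty$, we obtain
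$$\E\Big(\int P^2dG\Big)^{-p}\leq\E g^{-p}=\Big(\int|P|^{-2p/j}dH\Big)^j\leq C.$$
By Markov's inequality, the probability is at most $C\bar\epsilon^{\,2k+1}\leq n^{o(1)}V\epsilon^2$, which suffices.

\emph{Case 2: $\alpha\leq j\gamma\leq p$.} Here $\gamma\leq1/(4k)$, and $1\leq Y\leq2$ with probability at least $c$. It is therefore enough to bound the probability of $\mathcal E=\{d(G,G_0)\leq\bar\epsilon,\ 1\leq Y\leq2\}$. Let $r\leq k$ be the largest index with $h_{r-1}(G_0)\geq2\cdot4^k\bar\epsilon$, and put $D_0=\prod_{i<r}h_i(G_0)\geq\epsilon^k$. Note that $\epsilon^{2r-1}/D_0^2\leq n^{o(1)}V$. For an index set $A$ of size $r$, let
$$D_A=\prod_{i\in A}Y_i\prod_{i<l\in A}(\theta_i-\theta_l)^2.$$
By Equations \ref{equation:Heine} and \ref{equation:h-Lipschitz}, $\sum_AD_A\geq cD_0$ on $\mathcal E$.

Call $i$ \emph{light} if $Y_i\leq\epsilon^{k+2}$, and let $N$ count the other indices. The density of $Y_i$ is at most $C\gamma y^{-1}e^{-y/2}$, and $j\gamma\leq p$. Hence $\E e^N\leq n^C$ and $\E\exp(\epsilon^{-k-2}\sum_{\text{light}}Y_i)\leq C$. Outside an event of probability $e^{-c\log^2n}$, then, $N\leq\log^2n$ and $\sum_{\text{light}}Y_i\leq\epsilon^{k+1}$. In that case, on $\mathcal E$, the sets $A$ containing a light index contribute at most $C\epsilon^{k+1}=o(D_0)$ to $\sum_AD_A$. So some $A$ satisfies
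\begin{align}\label{equation:leading}
D_A\geq cD_0/\log^{2k}n.
\end{align}

Fix $A$ and condition on the variables outside $A$. On $\mathcal E$, the vector $(\sum_{i\in A}Y_i\theta_i^s)_{s=0}^{2r-1}$ lies in a given set of volume at most $C\bar\epsilon^{\,2r-1}$. The map from $(Y_i,\theta_i)_{i\in A}$ to this vector is almost everywhere $r!$-to-one, with Jacobian $D_A^2/\prod_{i\in A}Y_i$. So the vector has density at most $C\gamma^r/D_A^2$. The conditional probability that $\mathcal E$ and Equation \ref{equation:leading} both hold is therefore at most $n^{o(1)}\gamma^rV$.

Further, $\mathcal E$ requires that $\sum_{i\notin A}Y_iP(\theta_i)^2\leq u$, where $u=2\cdot4^k\bar\epsilon$. By Markov's inequality and Equation \ref{equation:negative}, this has probability at most
$$e\Big(\int(1+P^2/u)^{-\gamma}dH\Big)^{j-r}\leq e\,(Cu)^{\gamma(j-r)}\leq n^{o(1)}\epsilon^{\alpha(1-1/(2k))},$$
since $j>2k^2$. Multiply the two bounds and sum over $A$, using $\binom jr\gamma^r\leq p^r$.
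\end{proof}

\subsection{The main results}

\begin{proof}[Proof of Theorem \ref{theorem:honest}]
Put $\alpha=k\gamma_k$, and let $j_0$ be as in Lemma \ref{lemma:large}. By that lemma, (L1), (L2) and Equation \ref{equation:Z-lower}, we have $\sup_{j>j_0}Z_j/Z_k\leq n^{o(1)}\epsilon^{\alpha/(2k)}$. It remains to show that $Z_j/Z_k\leq n^{-c}$ for each $j$ with $k<j\leq j_0$.

First we decompose $\lambda_{i+1}$. Let $G\in\M_{i+1}$, let $J_i$ be the leading $i\times i$ block of its matrix $J$, and let $e_i$ be the last basis vector of $\R^i$. Both $I+J$ and $I-J$ are positive semidefinite, with last diagonal entry in $(0,2]$. Taking Schur complements gives $I\pm J_i\succeq(\beta_i/2)e_ie_i^{\mathsf T}$. So deleting the last two coordinates of $G$ and moving $a_i$ by at most $\beta_i/2$ produces an element of $\M_i$. By Fubini's theorem, for any $\Psi\geq0$,
\begin{align}\label{equation:decomposition}
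\int\Psi\,d\lambda_{i+1}=\int\sum_{b=1,\frac12,\frac14,\dotsc}\bigg(\frac2b\int_{\Rc(G',b)}\Psi\,da_i\,\frac{d\beta_i}{\beta_i}\,da_{i+1}\bigg)\lambda_i(dG').
\end{align}

If $d(G,G_0)\leq\bar\epsilon$, let $\bar L(G)$ be the maximum of $L$ over all probability measures on $\Theta$ with the same first $2k$ moments as $G$. Otherwise let $\bar L(G)=0$. By (L2), replacing $L$ by $\bar L$ decreases $Z_j$ by at most $e^{-c\log^2n}$, which is negligible by Equation \ref{equation:Z-lower}. Since $W\leq1$ and $\gamma_j\geq\alpha/j$, it suffices to bound
$$I_j=\int\bar L\,W^{\alpha/j}\,d\lambda_j.$$
For $i\geq k+1$, we have $\bar L(G)=\bar L(G')$ on $\Rc(G',b)$, because $\bar L$ depends only on the first $2k$ coordinates. Equation \ref{equation:decomposition} and Theorem \ref{theorem:step} then give $I_{i+1}\leq CI_i$. Hence $I_j\leq CI_{k+1}$.

Now apply Equation \ref{equation:decomposition} with $i=k$, and put $\sigma=b\,h_{k-1}(G')$. For $G\in\Rc(G',b)$, we have $\sigma<2h_k(G)$, and $d(G,G')\leq C\sigma$ by Lemma \ref{lemma:box}. We divide the terms into two kinds.

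If $\sigma\leq\epsilon$, then $\bar L(G)\leq CL(G')$ by (L3). By Theorem \ref{theorem:step}, these terms contribute at most
$$C\epsilon^c\int L\,W^{\alpha/k}d\lambda_k\leq C\epsilon^cZ_k.$$

Suppose instead that $\sigma>\epsilon$. Since $h_k(G_0)=0$, Equation \ref{equation:h-Lipschitz} shows that the term vanishes unless $\sigma\leq C\bar\epsilon$ and $G'$ belongs to
$$\N=\{G'\in\M_k:d(G',G_0)\leq C\bar\epsilon,\ h_{k-1}(G')>\epsilon\}.$$
By (L1) and Theorem \ref{theorem:step}, these terms contribute at most
\begin{align}\label{equation:visible}
n^{o(1)}\epsilon^c\int_\N\Wl(G',\epsilon)^{\gamma_k}\,\lambda_k(dG').
\end{align}
On $\N$, for $i<k$, we have $h_i(G')>\epsilon$ and $|h_i(G')-h_i(G_0)|\leq C\bar\epsilon$. So $h_i(G')$ and $\bar h_i$ agree up to a factor $C\log^2n$. Proposition \ref{proposition:prior} then gives $\lambda_k(\N)\leq n^{o(1)}V$. Moreover, for $G'\in\N$ and $G''\in\B$, Lemma \ref{lemma:discriminant}(b) and Equation \ref{equation:Heine} give $\Wl(G',\epsilon)\leq n^{o(1)}W(G'')$. By the first inequality in Equation \ref{equation:Z-lower}, the quantity (\ref{equation:visible}) is at most $n^{o(1)}\epsilon^cZ_k$. This completes the proof.
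\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:overshoot}]
We first construct a pair of measures from two small parameters $D,w>0$, which are chosen later. Until then, constants do not depend on $D$ or $w$. Let $\theta_0$ be the left endpoint of $\Theta_0$, and put $\tau_i=w^{1/(2q_i)}$. Take $m$ \emph{groups} of points and $m-1$ \emph{single} points,
$$\big\{\theta_0+D(2i+u\tau_i):u=-q_i,\dotsc,q_i\big\}\quad(i\leq m),\qquad\theta_0+D(2i+1)\quad(i<m).$$
There are $2k+1$ points in all. Label them $y_1<x_1<y_2<\cdots<x_k<y_{k+1}$. Group $i$ contains $q_i$ of the $x$'s and $q_i+1$ of the $y$'s, and every single point is an $x$. Let $P(z)=\prod_l(z-x_l)$ and $Q(z)=\prod_l(z-y_l)$, and set
$$G_0=\sum_{l=1}^k\frac{h}{|(PQ)'(x_l)|}\,\delta_{x_l},\qquad
G_+=\sum_{l=1}^{k+1}\frac{h}{|(PQ)'(y_l)|}\,\delta_{y_l},$$
where $h$ is chosen to give $G_+$ mass $1$. The signs of $(PQ)'$ alternate, so $G_+-G_0$ is $h$ times the divided difference on the $2k+1$ points. Thus the two measures have the same moments of orders $0,\dotsc,2k-1$, and their moments of order $2k$ differ by $h$. In particular, $G_0\in\G_k$, the two measures share their first $2k-1$ Jacobi coordinates, and $h_k(G_+)=h$.

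We have $|(PQ)'|\asymp D^{2k}w$ at the points of the groups, and $|(PQ)'|\asymp D^{2k}$ at the single points. So all weights of $G_+$ are of order $1$, and
$$h\asymp D^{2k}w,\qquad W(G_+)\asymp1,\qquad W(G_0)\asymp w^{m-1}.$$
Since the support has diameter $O(D)$, we also have $\beta_i(G_+)\leq CD^2$ for all $i$. Therefore
\begin{align}\label{equation:resolved}
h_i(G_0)\geq h/\beta_k(G_+)\geq c\,h/D^2\qquad\mbox{for }i<k.
\end{align}
In each case we will show that $Z_{k+1}\geq n^cZ_k$, and that
\begin{align}\label{equation:fewer}
L(G)\leq n^{-k(1+\gamma_k)-1}\quad\mbox{whenever $G$ has fewer than $k$ atoms.}
\end{align}
In view of Equation \ref{equation:Z-lower}, this proves the theorem with $G_{0,n}=G_0$.

\smallskip
\emph{Case \textup{(i)}.} Put $\kappa=(m-1)\gamma_k-\sum_i1/(2q_i)>0$. We take $D$ fixed, and we choose $w$ so that $h=\eta\sqrt{(\log n)/n}$. Three constants are selected in turn.

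First, by Equation \ref{equation:L-Lipschitz}, choose $\eta$ so small that $L(G)\geq n^{-\kappa/4}$ whenever $d(G,G_0)\leq2h$. Second, by Equation \ref{equation:L-upper}, choose $M$ so large that $L(G)\leq n^{-k(1+\gamma_k)-1}$ whenever $d(G,G_0)>Mh$. Neither choice depends on $D$.

Third, observe that $\sep(G_0)=h\min_lg_l|P'(x_l)/Q(x_l)|$. In group $i$ we have $g_l\geq D\tau_i$ and $|P'(x_l)/Q(x_l)|\asymp(D\tau_i)^{-2}$. At a single point we have $g_l\geq cD$ and $|P'(x_l)/Q(x_l)|\asymp D^{-2}$. Thus $\sep(G_0)\geq ch/D$. Choose $D$ small in terms of $M$. By Equations \ref{equation:h-Lipschitz} and \ref{equation:resolved}, every $G$ with $d(G,G_0)\leq Mh$ then has $h_i(G)\asymp h_i(G_0)$ for $i<k$. Such a $G$ has at least $k$ atoms, which proves Equation \ref{equation:fewer}. If it has exactly $k$, then $\Delta(G)\asymp\Delta(G_0)$ by Lemma \ref{lemma:discriminant}(a), and so $W(G)\asymp w^{m-1}$.

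From here on constants may depend on $D$, so $w\asymp h=n^{-1/2+o(1)}$. By Equation \ref{equation:Heine},
$$\prod_{i<k}h_i(G_0)\asymp w^{m-1}\prod_{i=1}^m\tau_i^{q_i(q_i-1)}=w^{(k-1)/2}.$$
Proposition \ref{proposition:prior} gives $\lambda_k(d(G,G_0)\leq Mh)\leq Cw^k$. The region outside this set contributes at most $Z_k/n$ to $Z_k$. So by (L1),
\begin{align}\label{equation:Zk-upper}
Z_k\leq n^{o(1)}\,w^{k+(m-1)\gamma_k}.
\end{align}

To bound $Z_{k+1}$ from below, we perturb $G_+$, at first without constraining the total mass. Write the $q_i+1$ atoms in group $i$ as $\theta_0+D(2i+u_l\tau_i)$, and let $m_{i,r}=\sum_l\pi_lu_l^r$. At $G_+$, the $u_l$ are distinct integers and the $\pi_l$ are of order $1$. By the inverse function theorem, $(m_{i,0},\dotsc,m_{i,2q_i+1})$ is a coordinate system for $(\pi_l,u_l)_l$ on a neighborhood of fixed size, with Lipschitz constants in both directions bounded uniformly in $w$.

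Allow each $m_{i,r}$, $r\leq2q_i+1$, to vary by $c_0\min\{1,w\tau_i^{-r}\}$, for a small constant $c_0$. Expanding powers of $\theta$ about the center of each group shows that $m_0,\dotsc,m_{2k}$ change by at most $Cc_0w$. In the variables $(\pi_l,\theta_l)$, the allowed set for group $i$ has volume of order
$$\tau_i^{q_i+1}\prod_{r=0}^{2q_i}w\tau_i^{-r}=w^{q_i+1+1/(2q_i)}.$$
The total mass is within $Cc_0w$ of $1$, so normalizing it removes one factor of $w$ from the product of these volumes. For small $c_0$, the normalized measures satisfy $d(G,G_+)\leq h$, and hence $d(G,G_0)\leq2h$. The prior density is of order $1$ on this set. Therefore
$$Z_{k+1}\geq c\,n^{-\kappa/4}\,w^{k+\sum_i1/(2q_i)}.$$
Comparing with Equation \ref{equation:Zk-upper}, we find $Z_{k+1}/Z_k\geq n^{\kappa/4-o(1)}$. If every $q_i=1$, the atoms of $G_0$ are $\theta_0+2D,\theta_0+3D,\dotsc,\theta_0+2mD$, as claimed.

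\smallskip
\emph{Case \textup{(ii)}.} Put $q=\min_iq_i$ and $\tau=w^{1/(2q)}$, so that any two of the $2k+1$ points are at least $\tau D$ apart. Choose $D$ and $w$ to satisfy
$$D=\tau/\log^3n,\qquad D^{2k}w=\epsilon.$$
Then $h\asymp\epsilon$ and $w=n^{-q/(2q+2k)+o(1)}$. By Equation \ref{equation:resolved},
$$\bar\epsilon/h_i(G_0)\leq CD^2\log^2n=o(\tau D)\qquad\mbox{for }i<k.$$
Equation \ref{equation:fewer} now follows from Equation \ref{equation:h-Lipschitz} and (L2).

Let $G\in\M_k$ satisfy $d(G,G_0)\leq\bar\epsilon$. By Lemma \ref{lemma:box}, its coordinates $a_i$ differ from those of $G_0$ by $o(\tau D)$, and its coordinates $\beta_i$ differ by factors $1+o(\tau D)$. Extend $G$ to a measure $\tilde G$ with $k+1$ atoms by choosing any $a_{k+1}$ and $\beta_k$ with
$$|a_{k+1}-a_{k+1}(G_+)|\leq c_0\tau D,\qquad|\beta_k/\beta_k(G_+)-1|\leq c_0\tau.$$
Recall that $\sqrt{\beta_k(G_+)}\leq CD$. For a small constant $c_0$, the matrices of $G$ and $\tilde G$ are therefore within $\tau D/4$ in norm of those of $G_0$ and $G_+$. By Weyl's inequality, each atom moves by at most $\tau D/4$. So the discriminants change by bounded factors, as do the $h_i$. By Equation \ref{equation:Heine}, $W(G)\asymp w^{m-1}$ and $W(\tilde G)\asymp1$. Also, $d(\tilde G,G)=h_k(\tilde G)\leq C\epsilon$, so $L(\tilde G)\asymp L(G)$ by (L3).

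The allowed pairs $(\beta_k,a_{k+1})$ have measure of order $\tau^2D$ under $da_{k+1}\,d\beta_k/\beta_k$. By Proposition \ref{proposition:prior}, (L2) and Equation \ref{equation:Z-lower},
$$Z_{k+1}\geq c\,\tau^2D\int_{d(G,G_0)\leq\bar\epsilon}L\,d\lambda_k
\geq\frac{c\,w^{3/(2q)-(m-1)\gamma_k}}{\log^3n}\,Z_k\geq n^cZ_k.$$

\smallskip
Finally, the BIC subtracts $\log n$ per component from the maximized log-likelihood. Since $L(G_0)=1$, it follows from (L1) and Equation \ref{equation:fewer} that the BIC selects exactly $k$ components in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
The statements about honesty follow from Theorem \ref{theorem:honest}, because $j\gamma_j$ is nondecreasing in both models. For $k\geq3$, let $m=\lfloor\sqrt{k+1}\rfloor$. Since $m^2\leq k+1$, we can choose $q_1,\dotsc,q_m\geq m-1$ with $\sum_i(q_i+1)=k+1$. Then $(m-1)\min_iq_i>(\sqrt{k+1}-2)^2$. So condition (ii) of Theorem \ref{theorem:overshoot} holds whenever
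$$\gamma_k\big(\sqrt{k+1}-2\big)^2\geq3/2.$$
For $\gamma_k=\alpha/k$ with $\alpha>3/2$, this is true for all large $k$. For $\gamma_k=\gamma$, it is the inequality in (b). When $\gamma=1$ and $k\geq4$, condition (i) holds with $m=2$, $q_1=1$ and $q_2=k-2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:clusters}]
In the static MFM, $X_{1:n}$ and $K$ are conditionally independent given $T$, and $p(K=t\mid T=t)\to1$ as $n\to\infty$ whenever $p_K(t)>0$ \citep[Sections 3.1 and 5]{Miller_2018}. The result follows from Theorem \ref{theorem:overshoot} and the inequality
$$p(K\leq k\mid x_{1:n})\geq\sum_{t=1}^kp(K=t\mid T=t)\,p(T=t\mid x_{1:n}).\qedhere$$
\end{proof}

\end{document}
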